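\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks,hypertexnames=false]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\x}{\mathbf x}
\newcommand{\M}{\mathcal M}
\newcommand{\B}{\mathcal B}
\newcommand{\E}{\mathbb E}

\title{\LARGE\bfseries The Boundary of Minty Stability:\\[0.3em]
Sharp Thresholds and Closed-Form Lyapunov Functions in Bayesian Bertrand Competition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient-based solvers for Bayesian games work with finite-dimensional approximations of strategy functions, and their usual convergence proofs require the Minty condition. For Bayesian Bertrand competition with piecewise-linear pricing, H\"ohener and Bichler showed that this condition fails once the number $m$ of segments reaches a sufficient threshold $m^\star$, provided nearly flat segments are allowed. Coarser approximations and larger slope bounds were left unclassified.

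We give a necessary and sufficient condition, in closed form and for arbitrary partitions, for Minty stability under every lower-slope bound. On uniform partitions it holds if and only if $m<m^\star$. We also determine the critical lower-slope bound: it equals $r-(\theta^\star+o(1))/m$, where $r$ is the equilibrium slope and $\theta^\star$ is explicit. The first result proves global almost-sure convergence for 132 of the 243 systems previously examined by numerical certificate search.

Beyond the threshold, we construct a closed-form Lyapunov function for Burg mirror ascent on graded partitions with box-constrained slopes. It gives global almost-sure convergence for every number of segments, including under elastic demand.
\end{abstract}

\section{Introduction}

An equilibrium of a Bayesian game with continuous types and actions is a profile of functions. Learning-based solvers replace each function by finitely many parameters and follow payoff gradients. The standard guarantee for such a solver is the Minty condition, under which the gradient never points away from equilibrium. Its strict form gives last-iterate convergence for a broad class of regularized methods \citep{MZ}. The condition belongs to the game and its parametrization jointly, so it can hold at one resolution and fail at another.

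\citet{HB} study this question in homogeneous-good Bertrand competition with private costs and polynomial demand. Their Theorem~1 shows that Minty stability fails near the equilibrium in function space. It also shows failure on a uniform partition with $m\ge m^\star$ segments when the lower bound $\delta$ on the slopes is sufficiently small. Their threshold comes from one family of counterexamples and gives no information for $m<m^\star$. The theorem also does not say how small $\delta$ must be. For convergence, they search numerically for sum-of-squares Lyapunov functions on 243 systems with two to four segments, and on three further systems with five.

We locate the boundary of Minty stability in both parameters. The resolution threshold is determined exactly, and the slope threshold is determined asymptotically with its sharp constant. We then construct a Lyapunov function that remains valid on the other side of this boundary, for any number of segments. As in the earlier work, all firms share one parameter vector, so the results concern a symmetric equilibrium solver.

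\subsection{Contributions}
There are three main results.
\begin{enumerate}
\item \textbf{The exact resolution threshold.} Minty stability holds for every lower-slope bound if and only if the endpoint ratio of each segment is at most an explicit number $q^\star$ (Theorem~\ref{thm:exact}). The sufficient threshold $m^\star$ is therefore also necessary. Below it, proximal learning converges globally with every smooth regularizer (Corollary~\ref{cor:coarse}).

\item \textbf{The critical lower-slope bound.} On a uniform partition, Minty stability is lost when $\delta$ falls below $r-(\theta^\star+o(1))/m$ (Theorem~\ref{thm:slope}). Thus the restriction to sufficiently small $\delta$ can be removed on fine partitions: every fixed $\delta<r$ leads to failure.

\item \textbf{Global convergence at every resolution.} For Burg mirror ascent on graded partitions with box-constrained slopes, a weighted sum of squared differences of reciprocal slopes is a strict Lyapunov function for all $m$ (Theorem~\ref{thm:burg}). The Minty condition fails on the same domain for all large $m$.
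\end{enumerate}

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:model} presents the model and both thresholds, Section~\ref{sec:rrm} the learning rule, and Section~\ref{sec:lyap} the convergence results. Section~\ref{sec:conclusion} lists what remains open. The supplement contains the full proofs of the three theorems.

\section{Related Work}\label{sec:related}

\paragraph{Variational conditions in auctions and pricing.}
\citet{BLOPW} formulate auction equilibria as variational inequalities in function space. They show that the first-price auction has no Minty solution and examine piecewise-linear strategies numerically. The closest work is \citet{HB}, from which we take the model, the gradient formula and the learning rule. The flat-segment counterexample and the moment ratio used in our proof of Theorem~\ref{thm:exact} are also theirs. The new part of that theorem is the converse: if no flat segment produces a violation, then no strategy does.

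\paragraph{Convergence without the Minty condition.}
\citet{BHH} use the reciprocal-slope structure of the payoff gradient and a comparison principle to prove global convergence of type-by-type gradient play, both in function space and for a monotone grid scheme. They also prove that weighted Minty conditions fail locally. Their class of games allows general priors and contains Bertrand competition with inelastic demand. It does not contain elastic demand, and their results do not cover parametrizations that couple the updates of different types. Theorem~\ref{thm:burg} treats such a parametrization and includes elastic demand, for a narrower family of priors. Gradient learning with finitely many bids is studied by \citet{AZL} and \citet{BDB}.

\paragraph{Lyapunov constructions.}
Bregman divergences are the standard Lyapunov functions under variational stability \citep{MZ}, and we pass to noisy iterates through the theorem of \citet{RS}. The proof of Theorem~\ref{thm:slope} uses calibration, the classical method of bounding an integrand below by an exact derivative. In Theorem~\ref{thm:burg}, the grading of the partition plays the role that upwinding plays in numerical schemes for transport equations.

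\section{Bayesian Bertrand Model}\label{sec:model}

This section recalls the game, rewrites its gradient, and states the two threshold theorems.

\subsection{Environment and symmetric equilibrium}

There are $n\ge2$ firms with independent private costs $c\in[0,1]$, each with distribution function $1-(1-c)^\ell$, where $\ell\in\mathbb N$. Prices lie in $[0,1]$. The firm with the lowest price $z$ earns $(1-z)^s(z-c)$, where $s\in\mathbb N_0$, and the others earn nothing. Put
\[
a=\ell(n-1),\qquad \nu=\ell n,\qquad \alpha=a+s,\qquad N=\nu+s,\qquad r=\frac{\alpha}{\alpha+1},
\]
and note that $2\le\nu\le2a$. The symmetric Bayesian Nash equilibrium is $\beta^*(c)=1-r(1-c)$ \citep[Proposition~3.1]{HB}. We use the reflected variables $u=1-c$ and $y(u)=1-\beta(1-u)$, in which the equilibrium is $y=ru$.

\subsection{Finite-dimensional parametrization}

Fix a partition $0=u_0<\dots<u_m=1$ with segments $I_k=[u_{k-1},u_k]$ of length $\Delta_k$. A vector $\x\in(0,\infty)^m$ of slopes defines
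\[
y(u)=\sum_{k=1}^m x_k\psi_k(u),\qquad \psi_k(u)=|I_k\cap[0,u]|.
\]
For $0<\delta\le r$, the feasible set is
\[
\B_\delta=\Big\{\x:\ x_k\ge\delta\text{ for all }k,\ \ \sum_k\Delta_kx_k\le1\Big\},
\]
and the equilibrium is $\x^*=(r,\dots,r)$. The uniform partition $u_k=k/m$ gives the setting of \citet{HB}, with the segments numbered in reverse. We use the following functions of $u$ throughout:
\[
x=y',\qquad e=y-ru,\qquad p=e'=x-r,\qquad \rho=\frac yu,\qquad \sigma=\frac eu=\rho-r,\qquad \xi=\frac px=1-\frac rx .
\]
They satisfy $u\rho'=u\sigma'=x-\rho=p-\sigma$.

\subsection{The projected game gradient}

At a symmetric profile, the derivative of a firm's expected profit with respect to its own $k$th slope is
\begin{equation}\label{eq:v}
v_k(\x)=\int_0^1\psi_kG\,du,\qquad
G=\ell u^{\nu-2}y^s\Big[\frac{a(u-y)}{x}-u+\frac{su(u-y)}{y}\Big].
\end{equation}
This is Proposition~3.3 of \citet{HB} in reflected variables; its derivation does not depend on the spacing of the knots. Define
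\[
\M(\x)=\langle v(\x),\x-\x^*\rangle=\int_0^1eG\,du .
\]
The \emph{Minty condition} holds on a set if $\M\le0$ there. It holds \emph{strictly} if $\M<0$ at every point of the set other than $\x^*$.

\begin{lemma}[Form of the gradient]\label{lem:form}
Let $b(\rho)=\rho^s(1-\rho)$, $g(\rho)=\rho^{s-1}(\rho-r)(\rho+s/a)$ and $\varphi=b(\rho)\xi+g(\rho)$. Then
\begin{equation}\label{eq:phi}
(\alpha+1)\varphi=\rho^s\Big[\frac{\alpha\sigma+p}{x}+\frac{s(\alpha+1)}{a}\,\frac{\sigma}{\rho}\Big],
\qquad G=-\frac{\ell a}{r}u^{N-1}\varphi .
\end{equation}
Consequently,
\begin{equation}\label{eq:F}
\M(\x)=-\frac{\ell a}{r}\int_0^1F\,du,\qquad F:=u^N\sigma\varphi .
\end{equation}
\end{lemma}

\begin{proof}
From $1-\rho=(\alpha+1)^{-1}-\sigma$ and $1-\xi=r/x$ we get $(\alpha+1)(\sigma+(1-\rho)\xi)=(\alpha\sigma+p)/x$, which gives the first identity. Next, $G=\ell u^{N-1}\rho^s[a(1-\rho)/x-1+s(1-\rho)/\rho]$. Write $1=a/\alpha+s/\alpha$ and $\alpha(1-\rho)=r-\alpha\sigma$. The last bracket then equals $-a/\alpha$ times the bracket in \eqref{eq:phi}.
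\end{proof}

\subsection{The exact resolution threshold}

Let $\tau^\star>0$ and $q^\star\in(0,1)$ be defined by
\begin{equation}\label{eq:qstar}
\frac{\sinh(\nu\tau^\star)}{\nu\sinh\tau^\star}=\sqrt{\frac{(2\alpha+1)^2-1}{(2\alpha+1)^2-\nu^2}},
\qquad q^\star=\exp(-2\tau^\star).
\end{equation}
There is exactly one solution. Indeed, the right side exceeds $1$, and $\sinh(\nu\tau)/(\nu\sinh\tau)=\nu^{-1}\sum_{j=0}^{\nu-1}\cosh((\nu-1-2j)\tau)$ increases strictly from $1$ to $\infty$.

\begin{theorem}[Exact Minty threshold]\label{thm:exact}
Fix any $n,\ell,s$ and any partition.
\begin{enumerate}
\item[(i)] If $u_{k-1}/u_k\le q^\star$ for every $k$, then the Minty condition holds strictly on $(0,\infty)^m$, and hence on every $\B_\delta$.
\item[(ii)] If $u_{k-1}/u_k>q^\star$ for some $k$, then it fails on $\B_\delta$ for all sufficiently small $\delta$.
\item[(iii)] In either case it holds strictly in a neighborhood of $\x^*$.
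\end{enumerate}
For the uniform partition, the Minty condition holds for every $\delta$ if and only if
\[
m<m^\star=\Big\lfloor\frac1{1-q^\star}\Big\rfloor+1,
\]
and this $m^\star$ equals the sufficient threshold of \citet[Theorem~1]{HB}.
\end{theorem}

\paragraph{Proof sketch.}
For $s=0$, each segment contributes to $\int F$ a quadratic form in $e$ divided by the slope. This form is positive semidefinite exactly when the endpoint ratio is at most $q^\star$. For $s>0$, the integrand carries the increasing weight $y^s$. We integrate this weight by parts. The negative terms that result are dominated by the demand term in \eqref{eq:phi}, so the same quadratic form decides the sign. See Section~\ref{app:exact}.

\begin{remark}[Size of the threshold]
For the duopoly with uniform costs, \eqref{eq:qstar} gives $m^\star=\lfloor\frac12+\sqrt{\alpha(\alpha+1)/3}\rfloor+1$. For fixed $\ell,s$ and $n\to\infty$, it gives $m^\star\sim\ell n/(2z)\approx0.53\,\ell n$, where $z>0$ solves $\sinh z=2z/\sqrt3$. The geometric partition $u_k=(q^\star)^{m-k}$, $k\ge1$, is Minty stable for every $m$.
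\end{remark}

\subsection{The critical lower-slope bound}

The sets $\B_\delta$ shrink as $\delta$ grows, and $F\ge0$ on $\B_r$ by \eqref{eq:phi}. For the uniform partition, let $\delta_m$ be the infimum of those $\delta\in(0,r]$ for which the Minty condition holds on $\B_\delta$. Theorem~\ref{thm:exact} says that $\delta_m=0$ exactly when $m<m^\star$. Define
\[
\Lambda=\alpha+\frac{s(\alpha+1)}{a},\qquad K=\Lambda-\frac{N-1}{2},\qquad \theta^\star=\frac{rK}{\sqrt3}.
\]
Since $\nu\le2a$, we have $K\ge\frac12$.

\begin{theorem}[Sharp slope threshold]\label{thm:slope}
Fix $n,\ell,s$ and $\theta>0$. For all sufficiently large $m$, the uniform partition has the following properties.
\begin{enumerate}
\item[(i)] If $\theta<\theta^\star$, then the Minty condition holds strictly on $\B_{r-\theta/m}$.
\item[(ii)] If $\theta>\theta^\star$, then $\M(\x)>0$ for some $\x\in\B_{r-\theta/m}$ with $\|\x-\x^*\|_\infty\le\theta/m$.
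\end{enumerate}
In particular, $m(r-\delta_m)\to\theta^\star$ as $m\to\infty$.
\end{theorem}

The theorem also shows that the largest sup-norm ball around $\x^*$ on which the Minty condition holds has radius $(\theta^\star+o(1))/m$. This is the rate at which the local stability of Theorem~\ref{thm:exact}(iii) gives way to the local failure known in function space.

\paragraph{Proof sketch.}
Near $u=1$, a zigzag with slopes $r\pm\eta$ makes a positive contribution to $\M$ proportional to $\eta^2\int e$ and a negative one proportional to $K\int e^2$. An affine function $\hat e$ on $[0,1]$ satisfies
\begin{equation}\label{eq:affine}
\int_0^1\hat e^2=\Big(\int_0^1\hat e\Big)^2+\frac{(\hat e')^2}{12}\ \ge\ \frac1{\sqrt3}\Big|\hat e'\int_0^1\hat e\Big| .
\end{equation}
A zigzag that attains equality proves (ii). Part (i) must also handle steep segments and strategies far from equilibrium. We bound the integral of $F$ over each segment below by a telescoping term. See Section~\ref{app:slope}.

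\section{Regularized Robbins--Monro Learning}\label{sec:rrm}

Let $\mathcal X\subset(0,\infty)^m$ be compact and convex, with $\x^*\in\mathcal X$. A \emph{regularizer} is a function $h$ that is twice continuously differentiable near $\mathcal X$ and has a positive definite Hessian. Its Bregman divergence is $D_h(\x,\x')=h(\x)-h(\x')-\langle\nabla h(\x'),\x-\x'\rangle$. From any $X_1\in\mathcal X$, the proximal recursion is
\begin{equation}\label{eq:rrm}
X_{j+1}=\operatorname*{arg\,max}_{\x\in\mathcal X}\big\{\gamma_j\langle\hat v_j,\x\rangle-D_h(\x,X_j)\big\}.
\end{equation}

\begin{assumption}\label{ass:oracle}
The steps $\gamma_j>0$ are deterministic, with $\sum\gamma_j=\infty$ and $\sum\gamma_j^2<\infty$. Given the history $\mathcal F_j$, the estimate $\hat v_j$ has mean $v(X_j)$ and a second moment bounded by a constant.
\end{assumption}

\begin{lemma}[Descent implies convergence]\label{lem:descent}
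Let $L$ and $S$ be continuous on $\mathcal X$ and vanish at $\x^*$, with $L>0>S$ elsewhere. Suppose that Assumption~\ref{ass:oracle} holds and that, for some constant $C$,
\begin{equation}\label{eq:descent}
\E[L(X_{j+1})\mid\mathcal F_j]\le L(X_j)+\gamma_jS(X_j)+C\gamma_j^2 .
\end{equation}
Then $X_j\to\x^*$ almost surely.
\end{lemma}

\begin{proof}
If nonnegative adapted processes satisfy $\E[Y_{j+1}\mid\mathcal F_j]\le Y_j-Y_j'+\epsilon_j$ with $\sum\epsilon_j<\infty$, then almost surely $Y_j$ converges and $\sum Y_j'<\infty$ \citep{RS}. Thus $L(X_j)$ converges and $\sum\gamma_j|S(X_j)|<\infty$. Because $\sum\gamma_j=\infty$, a subsequence of $(X_j)$ tends to $\x^*$. Hence $L(X_j)\to0$, and compactness gives the claim.
\end{proof}

\section{Lyapunov Stability in Closed Form}\label{sec:lyap}

\subsection{Below the threshold}

\begin{corollary}[Convergence in every geometry]\label{cor:coarse}
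Suppose that the partition satisfies the hypothesis of Theorem~\ref{thm:exact}(i) and that Assumption~\ref{ass:oracle} holds. For every $\delta\in(0,r]$ and every regularizer, the recursion \eqref{eq:rrm} on $\B_\delta$ converges almost surely to $\x^*$ from every initial point.
\end{corollary}

\begin{proof}
The optimality condition in \eqref{eq:rrm} and the three-point identity for $D_h$ give
\[
D_h(\x^*,X_{j+1})\le D_h(\x^*,X_j)+\gamma_j\langle\hat v_j,X_{j+1}-\x^*\rangle-D_h(X_{j+1},X_j).
\]
By strong convexity, $\gamma_j\langle\hat v_j,X_{j+1}-X_j\rangle-D_h(X_{j+1},X_j)\le C\gamma_j^2\|\hat v_j\|^2$. So \eqref{eq:descent} holds with $L=D_h(\x^*,\cdot)$ and $S=\M$.
\end{proof}

\begin{remark}[The 243-system design]
Of the 81 games in \citet{HB}, 37 have $m\ge m^\star$. The other 44, whose Minty status is reported there as inconclusive, are all strictly Minty stable. With three geometries per game, Corollary~\ref{cor:coarse} proves convergence for 132 systems. These include the six systems with $(\ell,n,m)=(3,4,4)$ and $s\in\{1,2\}$, for which the numerical decrease rate was rounded to zero and no global conclusion was drawn.
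\end{remark}

\subsection{Beyond the threshold}

For $d\ge1$ and $0<\delta<r<\bar x\le1$, consider the graded partition, box and Burg regularizer
\begin{equation}\label{eq:design}
u_k=(k/m)^{1/d},\qquad \mathcal C=[\delta,\bar x]^m\subset\B_\delta,\qquad h(\x)=-\sum_{k=1}^m\Delta_k\log x_k .
\end{equation}
The box bounds the rate at which costs are passed through to prices. Let $\chi_k=\psi_k/\Delta_k-\psi_{k+1}/\Delta_{k+1}$ be the hat function at $u_k$, with $\chi_m=\psi_m/\Delta_m$. Put $\xi_k=1-r/x_k$ for $k\le m$, and $\xi_{m+1}=0$.

\begin{theorem}[Global convergence for every $m$]\label{thm:burg}
In the setting \eqref{eq:design}, suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $s=0$ and $d=\nu-1$;
\item[(b)] $s(1-\delta)\le1$, $\bar x<1$, and $d\ge d_0$, where $d_0=d_0(n,\ell,s,\delta,\bar x)$ is a sufficiently large constant that does not depend on $m$.
\end{enumerate}
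Let $\mu_k=\int_0^1\chi_ku^{N-2}du$ in case (a) and $\mu_k=u_k^{-1}\int_0^1\chi_ku^{N-1}du$ in case (b). Then, for every $m\ge1$, the function
\begin{equation}\label{eq:L}
L(\x)=\sum_{k=1}^m\frac{(\xi_{k+1}-\xi_k)^2}{2\mu_k}
\end{equation}
satisfies $\langle\nabla L,(\nabla^2h)^{-1}v\rangle<0$ on $\mathcal C\setminus\{\x^*\}$. Under Assumption~\ref{ass:oracle}, the recursion \eqref{eq:rrm} on $\mathcal C$ converges almost surely to $\x^*$ from every initial point. The Minty condition fails on $\mathcal C$ for all sufficiently large $m$.
\end{theorem}

For two firms with uniform costs, case (a) uses the uniform partition and the ordinary Burg regularizer. In case (b), the condition $s(1-\delta)\le1$ is automatic for $s\le1$. For every $s\ge1$ it allows $\delta=s/(s+1)$, the slope of the monopoly price.

\paragraph{Proof sketch.}
The Burg update is additive in the coordinates $\xi_k$, and $\varphi$ is affine in $\xi$. Summation by parts therefore writes the derivative of $L$ as a negative integral, a sum of squared jumps, and a discretization error. The grading gives the squared jumps a favorable sign, and the first two parts absorb the third. The constraints act by clipping, which cannot increase $L$. See Section~\ref{app:burg}.

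\section{Discussion and Conclusion}\label{sec:conclusion}

In this Bertrand family, one scalar equation decides which partitions are Minty stable for every slope bound. On those partitions, convergence holds in every learning geometry and needs no numerical certificate. On fine uniform partitions, Minty stability survives only if the lower-slope bound is within about $\theta^\star/m$ of the equilibrium slope. Theorem~\ref{thm:burg} shows that global convergence can persist at arbitrarily fine resolution.

That theorem is specific to the Burg geometry, box constraints and graded partitions, and we have not estimated $d_0$. It does not settle convergence on the full set $\B_\delta$ for uniform partitions with $m\ge m^\star$. In particular, we give no analytic proof for the remaining 111 systems of \citet{HB}. Priors with non-affine equilibria and independently learning firms are also outside our results.

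\clearpage
\begin{center}{\Large\bfseries Supplement}\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Variational Analysis}

Put $\omega=r^{s-1}/(\alpha+1)$, so that $b(r)=r\omega$, $g(r)=0$ and $g'(r)=\omega\Lambda$. Unless an argument is shown, $b$, $g$ and their derivatives are evaluated at $\rho$.

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

\paragraph{Reduction to a quadratic form.}
Fix a segment $I_k$. For $t\in I_k$, define
\begin{equation}\label{eq:Q}
\begin{split}
Q(t)&=\int_t^{u_k}u^{\nu-2}e\,(\alpha e+ue')\,du\\
&=\Big(\alpha-\frac{\nu-1}2\Big)\int_t^{u_k}u^{\nu-2}e^2du+\frac12u_k^{\nu-1}e(u_k)^2-\frac12t^{\nu-1}e(t)^2 .
\end{split}
\end{equation}
The coefficient $\alpha-(\nu-1)/2$ is positive. Let $T=y^s$, so that $T'=sy^{s-1}x_k\ge0$. By \eqref{eq:phi},
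\[
(\alpha+1)x_kF=-TQ'+\frac{\alpha+1}{a}u^{\nu-1}T'e^2\qquad\text{on }I_k .
\]
Integration by parts gives
\begin{equation}\label{eq:cell}
(\alpha+1)x_k\int_{I_k}F=T(u_{k-1})Q(u_{k-1})+\int_{I_k}T'(t)\Big[Q(t)+\frac{\alpha+1}{a}t^{\nu-1}e(t)^2\Big]dt .
\end{equation}
Since $(\alpha+1)/a>1$, equation \eqref{eq:Q} shows that the bracket is at least $\frac12t^{\nu-1}e(t)^2$. Hence $\int_{I_k}F\ge0$ whenever $Q(u_{k-1})\ge0$.

\paragraph{Sign of the form.}
For $k=1$, \eqref{eq:Q} gives $Q(0)\ge0$. For $k\ge2$, write $e=e_0+pu$ on $I_k$ and put $A_j=\int_{I_k}u^{\nu-2+j}du$. Then
\[
Q(u_{k-1})=\alpha A_0e_0^2+(2\alpha+1)A_1e_0p+(\alpha+1)A_2p^2 .
\]
This form in $(e_0,p)$ is positive semidefinite if and only if
\begin{equation}\label{eq:psd}
\frac{A_0A_2}{A_1^2}\ge\frac{(2\alpha+1)^2}{(2\alpha+1)^2-1}=\frac{(1+r)^2}{4r}.
\end{equation}
Let $u_{k-1}/u_k=\exp(-2\tau)$. Then $A_j=2(u_{k-1}u_k)^{(\nu-1+j)/2}\sinh((\nu-1+j)\tau)/(\nu-1+j)$. Using $\sinh((\nu-1)\tau)\sinh((\nu+1)\tau)=\sinh^2(\nu\tau)-\sinh^2\tau$, we obtain
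\[
\frac{A_0A_2}{A_1^2}=\frac{\nu^2}{\nu^2-1}\Big(1-\frac{\sinh^2\tau}{\sinh^2(\nu\tau)}\Big).
\]
Rearranging shows that \eqref{eq:psd} is equivalent to $\tau\ge\tau^\star$, that is, to $u_{k-1}/u_k\le q^\star$.

\paragraph{Part (i).}
Every segment has $\int_{I_k}F\ge0$. If $\x\ne\x^*$, take the first $k$ with $x_k\ne r$. Then $e(u_{k-1})=0$, so $Q(u_{k-1})>0$ by \eqref{eq:Q}. The first term on the right of \eqref{eq:cell} is positive if $s=0$, and the second is positive if $s>0$. Thus $\M(\x)<0$ by \eqref{eq:F}.

\paragraph{Part (ii).}
We apply the flat-segment construction of \citet{HB} to a segment $I_k$ that violates \eqref{eq:psd}. Put $w=(1+r)A_1/(2A_0)\in(0,1)$. Use slope $w/u_{k-1}$ before $I_k$, slope $\delta$ on $I_k$, and slope $1-w$ after it. This vector lies in $\B_\delta$ for small $\delta$. As $\delta\downarrow0$, the other segments make a bounded contribution to $\int F$, while \eqref{eq:cell} gives
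\[
(\alpha+1)\delta\int_{I_k}F\longrightarrow\alpha w^s\Big(rA_2-\frac{(1+r)^2A_1^2}{4A_0}\Big)<0 .
\]
Hence $\M\to+\infty$.

\paragraph{Part (iii).}
Both $|p|$ and $|\sigma|$ are at most $\|\x-\x^*\|_\infty$, and $\varphi=\omega(p+\Lambda\sigma)$ to first order. Therefore
\[
\int_0^1F=\omega\Big(K\int_0^1u^{N-2}e^2du+\frac12e(1)^2\Big)+O(\|\x-\x^*\|_\infty^3).
\]
The leading term is a positive definite quadratic form in $\x-\x^*$.

\paragraph{Uniform partitions.}
The largest endpoint ratio is $1-1/m$, which gives the stated formula for $m^\star$. The threshold of \citet{HB} is defined as the least $m_0\ge2$ such that \eqref{eq:psd} fails on $[1-1/m,1]$ for all $m\ge m_0$. It is therefore the same integer.\qed

\subsection{Proof of Theorem~\ref{thm:slope}}\label{app:slope}

Put $\eta=\theta/m$ and $\delta=r-\eta$. On $\B_\delta$ we have $p\ge-\eta$ and $\sigma\ge-\eta$. Implied constants do not depend on $m$, $k$ or $\x$. Let
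\[
P_0(\sigma)=\frac1\delta\int_0^\sigma t\,b(r+t)\,dt,\qquad R(\sigma)=\sigma g+\frac{\sigma^2b}{\delta}-(N+1)P_0(\sigma).
\]
From $\xi=p/\delta-p(p+\eta)/(\delta x)$ and $u\sigma'=p-\sigma$ we obtain the identity
\begin{equation}\label{eq:id0}
F=\big(u^{N+1}P_0(\sigma)\big)'+u^N\Big[R(\sigma)-\frac{p(p+\eta)}{\delta x}\sigma b\Big].
\end{equation}
For $\sigma=O(\eta)$, Taylor expansion gives
\begin{equation}\label{eq:taylor}
P_0(\sigma)=\omega\sigma^2\big(\tfrac12+O(\eta)\big),\qquad R(\sigma)=\omega\sigma^2\big(K+O(\eta)\big),\qquad \sigma b=r\omega\sigma+O(\sigma^2).
\end{equation}

\subsubsection{Failure for \texorpdfstring{$\theta>\theta^\star$}{large theta}}

Set
\[
e(u_k)=\frac\eta m\Big(\frac1{\sqrt{12}}+\frac{(-1)^k}{2}\Big)\qquad\text{for }m-\lfloor\sqrt m\rfloor\le k\le m-1,
\]
and $e(u_k)=0$ at all other knots. Then $|p|\le\eta$ and $y(1)=r$, so the vector is feasible. The derivative in \eqref{eq:id0} integrates to zero.

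On the support of $e$ we have $u=1-o(1)$ and $\sigma=O(m^{-2})$. Between the listed knots, $p$ alternates between $\eta$ and $-\eta$. On each such segment, $e$ has mean $\eta/(\sqrt{12}\,m)$ and mean square $\eta^2/(6m^2)$. Two consecutive segments therefore contribute
\[
\frac{\omega K\eta^2}{3m^3}-\frac{\omega\eta^3}{\sqrt3\,rm^2}+o(m^{-5})
=\frac{\omega\theta^2}{3m^5}\Big(K-\frac{\sqrt3\,\theta}{r}+o(1)\Big)
\]
to the integral of the last term in \eqref{eq:id0}, uniformly over the pairs. This is negative because $\theta>\theta^\star$. The number of pairs tends to infinity. At most three other segments contribute, each by $O(m^{-5})$. Thus $\int F<0$ for large $m$, which proves (ii).

\subsubsection{Stability for \texorpdfstring{$\theta<\theta^\star$}{small theta}}

Fix $K_1$ with $\sqrt3\,\theta/r<K_1<K$.

\paragraph{Step 1: a calibration.}
Let $f$ be the polynomial with $f(0)=f'(0)=f''(0)=0$ and $f'''(t)=2(1+t)^{N-2}$. Then
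\begin{equation}\label{eq:ode}
(1+t)f'(t)-(N+1)f(t)=t^2,
\end{equation}
because the left side has zero third derivative and agrees with $t^2$ to second order at $0$. Also $f'(t)=t^2W(t)$, where $W(t)=2\int_0^1(1-z)(1+zt)^{N-2}dz$. Monotonicity and Bernoulli's inequality give
\begin{equation}\label{eq:W}
W(t)\ge\frac2N\qquad\text{and}\qquad W(t)\ge1+\frac{N-2}{3}\,t\qquad(t\ge-1).
\end{equation}
Define $P(\sigma)=P_0(\sigma)-\omega K_1\eta^2f(\sigma/\eta)$. Writing $p-\sigma=(p+\eta)-(\eta+\sigma)$ and using \eqref{eq:ode}, we turn \eqref{eq:id0} into
\begin{equation}\label{eq:id1}
\begin{split}
F&=\big(u^{N+1}P(\sigma)\big)'+u^N\big[R(\sigma)-\omega K_1\sigma^2\big]+(p+\eta)u^N\Gamma,\\
\Gamma&:=\frac{\omega K_1}{\eta}\sigma^2W(\sigma/\eta)-\frac{p\,\sigma b}{\delta x}.
\end{split}
\end{equation}
By \eqref{eq:taylor}, the square bracket is positive for large $m$ whenever $0\ne\sigma=O(\eta)$.

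\paragraph{Step 2: one segment.}
Fix $C_0>0$. We claim that, for all large $m$,
\begin{equation}\label{eq:claim}
\int_{I_k}u^N\Gamma\,du\ge0\qquad\text{whenever }\sigma\le C_0\eta\text{ on }I_k .
\end{equation}
Suppose that this fails along a sequence $m\to\infty$, with $k$ and $\x$ depending on $m$. Since $|p/x|\le1$ for large $m$, \eqref{eq:taylor} gives
\begin{equation}\label{eq:bad}
K_1\int_{I_k}u^{N-2}e^2\,W\Big(\frac{e}{\eta u}\Big)
<\frac{r\eta}{\delta^2}\Big(p\int_{I_k}u^{N-1}e\Big)^++O(\eta)\int_{I_k}u^{N-2}e^2 .
\end{equation}
Write $e(u_{k-1}+t/m)=E\hat e(t)$, where $E>0$ and $\hat e$ is affine with $\max_{[0,1]}|\hat e|=1$. Then $\eta p=\theta E\hat e'$. Divide \eqref{eq:bad} by $E^2u_k^{N-2}/m$. Because $u/u_k\ge t$, the left side becomes at least $(2K_1/N)\int_0^1t^{N-2}\hat e^2dt$, which is bounded away from zero. The right side becomes $O(u_k+\eta)$. So $u_k$ stays away from zero.

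Pass to a subsequence along which $u_k\to\bar u\in(0,1]$, $E/(\eta u_k)\to\kappa\in[0,\infty)$, and $\hat e$ converges. For the limit, again denoted by $\hat e$, we have $\kappa\hat e\ge-1$ and
\begin{equation}\label{eq:limit}
0<K_1\int_0^1\hat e^2W(\kappa\hat e)\le\frac{\theta\bar u}{r}\,\hat e'\int_0^1\hat e .
\end{equation}
If $\kappa>0$, the bound $\hat e'\ge-\eta/(mE)$ gives $\hat e'\ge0$ in the limit. Then $\int\hat e>0$ by \eqref{eq:limit}, and $\int\hat e^3>0$ because $\hat e$ is affine. So $\kappa\int\hat e^3\ge0$ in all cases. By \eqref{eq:W} and \eqref{eq:affine},
\[
K_1\int_0^1\hat e^2W(\kappa\hat e)\ge K_1\int_0^1\hat e^2\ge\frac{K_1}{\sqrt3}\,\hat e'\int_0^1\hat e .
\]
This contradicts \eqref{eq:limit}, since $K_1/\sqrt3>\theta/r$. The claim follows.

\paragraph{Step 3: signs at larger errors.}
Uniformly for bounded $t\ge-1$,
\[
P(\eta t)=\omega\eta^2t^2\Big(\frac12-K_1\frac{f(t)}{t^2}+O(\eta)\Big).
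\]
The polynomial $f(t)/t^2$ is nonpositive on $[-1,0]$. Its coefficients are nonnegative, and it increases strictly from $0$ to $\infty$ on $[0,\infty)$. Let $t_0>0$ solve $K_1f(t_0)=t_0^2/2$. Then $K_1f'(t_0)\ge t_0$, and \eqref{eq:ode} gives $(K_1+\frac{N-1}2)t_0\ge1$. Hence $\Lambda t_0>1$. Choose $1/\Lambda<t_1<t_0<t_2$. For large $m$,
\begin{equation}\label{eq:signs}
P\ge0\text{ on }[-\eta,t_1\eta],\qquad P\le0\text{ on }[t_2\eta,(2t_2+1)\eta],\qquad F>0\text{ where }\sigma\ge t_1\eta,\ u>0 .
\end{equation}
The last assertion is immediate from \eqref{eq:phi} if $p\ge0$ or $\sigma>\eta$. Otherwise $|p|,\sigma\le\eta$, and $x$ times the bracket in \eqref{eq:phi} is at least $(\Lambda t_1-1+O(\eta))\eta>0$.

\paragraph{Step 4: telescoping.}
Write $\sigma_k=\sigma(u_k)$ and $V_0=0$. For $k\ge1$, put $V_k=u_k^{N+1}P(\sigma_k)^+$ if $\sigma_k\le t_2\eta$, and $V_k=0$ otherwise. We show that
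\begin{equation}\label{eq:tele}
\int_{I_k}F\ge V_k-V_{k-1},\qquad\text{strictly unless }e\equiv0\text{ on }I_k .
\end{equation}

First suppose that $\sigma_k\le t_2\eta$ and $P(\sigma_k)\ge0$. Then $\sigma\le(2t_2+1)\eta$ on $I_k$. For $k=1$ this holds because $\sigma$ is constant. For $k\ge2$ it follows from $e\le e(u_k)+\eta/m$ and $u\ge\max\{u_k/2,1/m\}$. Integrate \eqref{eq:id1}, using \eqref{eq:claim} and the fact that $p+\eta$ is a nonnegative constant on $I_k$. This gives \eqref{eq:tele}, since $u_{k-1}^{N+1}P(\sigma_{k-1})\le V_{k-1}$ by \eqref{eq:signs}.

In the remaining case, $V_k=0$ and $\sigma_k>t_1\eta$. If $p\le0$, then $\sigma\ge\sigma_k$ on $I_k$, so $F>0$ there. If $p>0$, then $F>0$ wherever $e>0$, which includes the right end of $I_k$. There may also be an initial interval on which $e<0$. On it $-\eta\le\sigma<0$ and $\Gamma\ge0$. By \eqref{eq:id1} and \eqref{eq:signs}, this interval contributes at least $-u_{k-1}^{N+1}P(\sigma_{k-1})=-V_{k-1}$. So \eqref{eq:tele} holds again.

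Summing over $k$ gives $\int_0^1F>V_m\ge0$ for $\x\ne\x^*$. This proves (i).\qed

\section{Proof of Theorem~\ref{thm:burg}}\label{app:burg}

On $\mathcal C$ we have $x,\rho\in[\delta,\bar x]$, and hence $b\ge0$. The formula $\Delta_k=d^{-1}m^{-1/d}\int_{k-1}^kz^{1/d-1}dz$ gives
\begin{equation}\label{eq:mesh}
\frac12\le\frac{\Delta_{k+1}}{\Delta_k}\le\Big(\frac{k}{k+1}\Big)^{1-1/d}\qquad(2\le k<m).
\end{equation}

\subsection{The derivative of the Lyapunov function}

Put $J_k=\xi_{k+1}-\xi_k$. Along the field $(\nabla^2h)^{-1}v$, the coordinate $\xi_k$ has velocity $rv_k/\Delta_k$. By \eqref{eq:v} and \eqref{eq:phi},
\[
\langle\nabla L,(\nabla^2h)^{-1}v\rangle=\ell a\,S,\qquad S:=\sum_{k=1}^m\frac{J_k}{\mu_k}\int_0^1\chi_ku^{N-1}\varphi\,du .
\]
Let $\lambda_k$ be the fraction of the integral defining $\mu_k$ that comes from $I_k$, so that $\lambda_m=1$. Let $b_k,g_k$ be the values of $b,g$ at $\rho(u_k)$. Define the error $\mathcal E_k$ by
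\[
\frac1{\mu_k}\int_0^1\chi_ku^{N-1}\varphi\,du=u_k\big[b_k\big(\lambda_k\xi_k+(1-\lambda_k)\xi_{k+1}\big)+g_k\big]+\mathcal E_k .
\]
Consider the function $u(\frac12b\xi^2+g\xi)$, extended by zero beyond $u=1$. It vanishes at $0$ and jumps by $u_kJ_k[\frac12b_k(\xi_k+\xi_{k+1})+g_k]$ at $u_k$. Inside the segments its derivative is
\begin{equation}\label{eq:D}
\mathcal D=\tfrac12\xi^2\big(b+(x-\rho)b'\big)+\xi\big(g+(x-\rho)g'\big).
\end{equation}
The jumps therefore sum to $-\int_0^1\mathcal D$, which yields
\begin{equation}\label{eq:S}
S=-\int_0^1\mathcal D\,du+\sum_{k=1}^m\mathcal R_k,\qquad \mathcal R_k:=J_k\mathcal E_k-\big(\lambda_k-\tfrac12\big)u_kb_kJ_k^2 .
\end{equation}
We show in each case that $S<0$ away from $\x^*$.

\subsection{Case (a)}

Here $b=1-\rho$ and $g=\rho-r$, so $\mathcal D=\frac12(1+x)\xi^2$. Thus
\[
\int_0^1\mathcal D=2\sum_kZ_k,\qquad Z_k:=\tfrac14\Delta_k(1+x_k)\xi_k^2 .
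\]
It suffices to prove
\begin{equation}\label{eq:budget}
\mathcal R_m\le Z_m,\qquad \mathcal R_k\le Z_k+Z_{k+1}\ \ (2\le k<m),\qquad \mathcal R_1\le2Z_1+Z_2\ \ (m\ge2),
\end{equation}
with each inequality strict unless its right side vanishes.

\paragraph{The error terms.}
Since $d=\nu-1$, all segments have the same mass under $u^{\nu-2}du$. Let $\E_k$ denote the average over $I_k$ for this measure, and let $t=(u-u_{k-1})/\Delta_k$. Put $\pi_k=\E_kt$ and $w_k=\Delta_k\E_k[t(1-t)]$, with $\pi_{m+1}=1$ and $w_{m+1}=0$. On $I_k$, the function $u\varphi$ is affine with slope $\xi_k$. Hence
\[
\lambda_k=\frac{\pi_k}{\pi_k+1-\pi_{k+1}},\qquad \mathcal E_k=\frac{w_{k+1}\xi_{k+1}-w_k\xi_k}{\pi_k+1-\pi_{k+1}} .
\]
The density of $t$ is proportional to $(t+u_{k-1}/\Delta_k)^{\nu-2}$. It is nondecreasing, so $\pi_k\ge\frac12$ and $\lambda_k\ge\frac12$. Its ratio to the density for $I_{k+1}$ is nondecreasing, because $u_{k-1}/\Delta_k$ increases with $k$; so $\pi_k\ge\pi_{k+1}$ for $k<m$. It is also convex, and $\frac16-t(1-t)$ is the second derivative of $t^2(1-t)^2/12$. Two integrations by parts give $w_k\le\Delta_k/6$.

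\paragraph{The last knot.}
We have $b_m=1-y(1)\ge\Delta_m(1-x_m)$. Hence
\[
\mathcal R_m\le\Delta_m\xi_m^2\Big(\frac13-\frac{1-x_m}{2}\Big)\le Z_m-\frac16\Delta_m\xi_m^2 .
\]

\paragraph{The other knots.}
For $k<m$, the bounds above give
\[
\mathcal R_k\le w_k\xi_k^2+w_{k+1}\xi_{k+1}^2+(w_k+w_{k+1})(-\xi_k\xi_{k+1})^+ .
\]
Moreover, $Z_j-w_j\xi_j^2\ge\Delta_j(1+3x_j)\xi_j^2/12$ for every $j$. This proves \eqref{eq:budget} when $\xi_k\xi_{k+1}\ge0$. From now on assume that $\xi_k\xi_{k+1}<0$.

Let $k\ge2$. Denote the two values of $\xi$ by $A\in(0,1)$ and $-B<0$, and the corresponding lengths by $H_+$ and $H_-$. The slopes are $x_+=r/(1-A)$ and $x_-=r/(1+B)$. We need
\begin{equation}\label{eq:AB}
2(H_++H_-)AB<H_+(1+3x_+)A^2+H_-(1+3x_-)B^2 .
\end{equation}
By \eqref{eq:mesh}, $H_+/H_-\in[\frac12,2]$. If $B\ge6A$, the left side is at most $H_-B^2$ and we are done. If $B<6A$, then $r\ge\frac12$ gives
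\[
(1+3x_+)(1+3x_-)\ge\frac{(5-2A)(5+12A)}{4(1-A)(1+6A)}>\frac92\ge\frac{(H_++H_-)^2}{H_+H_-}.
\]
The middle inequality is $84A^2-40A+7>0$, which holds because the discriminant is negative. The arithmetic--geometric mean inequality now gives \eqref{eq:AB}.

Let $k=1$, and measure lengths in units of $\Delta_1$. Then $w_1=d/((d+1)(d+2))\le\frac16$ and $\Delta_2=2^{1/d}-1\in[(\log2)/d,1]$. Also $2Z_1-w_1\xi_1^2\ge(2+3x_1)\xi_1^2/6$. By the same mean inequality, it suffices to show that
\[
\frac{(w_1+w_2)^2}{\Delta_2}<\frac{(2+3x_1)(1+3x_2)}{18}.
\]
One of $x_1,x_2$ exceeds $r\ge\frac12$, so the right side exceeds $7/36$. Since
\[
(d+1)^2(d+2)^2-13d^3=d^2(d^2-7d+13)+12d+4>0,
\]
we have $w_1^2/\Delta_2<1/(13\log2)<1/9$. The left side is at most $w_1^2/\Delta_2+w_1/3+\Delta_2/36$, which is less than $\frac19+\frac1{18}+\frac1{36}=\frac7{36}$. This completes the proof of \eqref{eq:budget}.

\subsection{Case (b)}

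Constants $C$ below depend only on $n,\ell,s,\delta,\bar x$. Let $b_{\min}>0$ be the minimum of $b$ on $[\delta,\bar x]$. On this interval, $s\rho\ge s-1$.

\paragraph{The integral term.}
Since $b''=s\rho^{s-2}(s-1-(s+1)\rho)\le0$, we have $b+(x-\rho)b'\ge b(x)\ge b_{\min}$. For the second term of \eqref{eq:D}, differentiation gives
\[
\xi\big(g+(x-\rho)g'\big)=\frac{d}{du}\Big[u\Big(1-\frac r\rho\Big)g\Big]+\frac{r(x-\rho)^2}{x}\,\frac{d}{d\rho}\Big(\frac g\rho\Big).
\]
The expression in square brackets is continuous and nonnegative, and it vanishes at $u=0$. Furthermore,
\[
\frac{d}{d\rho}\Big(\frac g\rho\Big)=\rho^{s-2}\big(s\rho-(s-1)r\big)+\frac sa\rho^{s-3}\big((s-1)\rho-(s-2)r\big)\ge0 .
\]
This is immediate for $s\le1$. For $s\ge2$ it follows from $s\rho\ge s-1$ and $(s-1)\rho\ge s-2$. Therefore
\begin{equation}\label{eq:coercive}
\int_0^1\mathcal D\ge\frac{b_{\min}}2\int_0^1\xi^2 .
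\end{equation}

\paragraph{The effect of grading.}
Let $d\ge6N$. We claim that $(1-\lambda_k)/\lambda_k\le\sqrt{k/(k+1)}$. For $k=m$ the ratio is zero. For $2\le k<m$, use \eqref{eq:mesh} and $\frac{k+1}{k-1}\le(\frac{k+1}{k})^3$ to bound it by
\[
\frac{\Delta_{k+1}}{\Delta_k}\Big(\frac{u_{k+1}}{u_{k-1}}\Big)^{N-1}\le\Big(\frac k{k+1}\Big)^{1-(3N-2)/d}.
\]
For $k=1<m$, we have $\int_{I_1}\chi_1u^{N-1}=u_1^N/(N+1)$ and $\int_{I_2}\chi_1u^{N-1}\le\frac12\Delta_2u_2^{N-1}\le u_1^N/d$, so the ratio is at most $\frac12$. This proves the claim, and with it
\begin{equation}\label{eq:upwind}
\lambda_k-\frac12\ge\frac14\Big(1-\sqrt{\frac k{k+1}}\Big)\ge\frac1{16k}.
\end{equation}

\paragraph{The error terms.}
Let $U_k=(I_k\cup I_{k+1})\setminus I_1$, with $I_{m+1}=\emptyset$. Then $|U_k|\le4u_k/(dk)$, and $u\ge u_k/2$ on $U_k$. By the choice of $\mu_k$, the number $\mathcal E_k/u_k$ is an average of the differences between $\varphi(u)$ and the limit of $\varphi$ at $u_k$ from the same side. Inside the segments, $\varphi'=(b'\xi+g')(x-\rho)/u$, and this vanishes on $I_1$. The Cauchy--Schwarz inequality gives
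\[
\mathcal E_k^2\le\Big(u_k\int_{U_k}|\varphi'|\Big)^2\le\frac{Cu_k}{dk}\int_{U_k}(x-\rho)^2 .
\]
By \eqref{eq:upwind} and Young's inequality,
\[
\mathcal R_k\le\frac{4k\,\mathcal E_k^2}{u_kb_{\min}}\le\frac Cd\int_{U_k}(x-\rho)^2 .
\]
Each segment belongs to at most two of the sets $U_k$. The identity $p^2=(x-\rho)^2+(u\sigma^2)'$ and the bound $|p|\le|\xi|$ give $\int_0^1(x-\rho)^2\le\int_0^1\xi^2$. With \eqref{eq:S} and \eqref{eq:coercive}, we conclude that
\[
S\le-\Big(\frac{b_{\min}}2-\frac Cd\Big)\int_0^1\xi^2 .
\]
So $d_0=\max\{6N,4C/b_{\min}\}$ works for all $m$.

\subsection{Stochastic convergence and failure of the Minty condition}

On the box, the problem \eqref{eq:rrm} separates by coordinates. Since $\partial_kh=\Delta_k(\xi_k-1)/r$, one step replaces $\xi_k$ by $\xi_k+\gamma_jr\hat v_{j,k}/\Delta_k$, clipped to $[1-r/\delta,\,1-r/\bar x]$. Clipping is $1$-Lipschitz and fixes $0$, so it does not increase \eqref{eq:L}. As $L$ is a positive definite quadratic form in $(\xi_1,\dots,\xi_m)$,
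\[
\E[L(X_{j+1})\mid\mathcal F_j]\le L(X_j)+\gamma_j\ell a\,S(X_j)+C'\gamma_j^2
\]
for some constant $C'$. Lemma~\ref{lem:descent} gives almost-sure convergence.

Finally, we use a two-segment perturbation like the one in \citet[Theorem~1(i)]{HB}. Let $\eta=\min\{r-\delta,\bar x-r\}$, $E=\eta\Delta_m$ and $e=E\chi_{m-1}$, with $m\ge3$. The slope of $e$ is $-\eta$ on $I_m$. By \eqref{eq:mesh}, its slope $p_+$ on $I_{m-1}$ lies in $[\eta/2,\eta]$. So the corresponding vector belongs to $\mathcal C$. As $m\to\infty$, we have $E\to0$ and
\[
\int_0^1F=\frac{r\omega E^2}{2}\Big(\frac1{r+p_+}-\frac1{r-\eta}\Big)+O(E^3)<0 .
\]
By \eqref{eq:F}, the Minty condition fails on $\mathcal C$ for all large $m$.\qed

\end{document}
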